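# Exact Generation by Subsampling Lipschitz Generators: Latent Dimension, Sampling Budget and Majorizing Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**—Subsampling corrects a generative adversarial network (GAN) by discarding fake samples. The correction can be exact at finite expected cost only if the density ratio between the real and fake distributions exists and is bounded. We study when an $L$-Lipschitz generator with an $m$-dimensional Gaussian prior, $m\ge2$, can achieve this. Let $M$ be the number of fake samples that the best such generator needs on average per exact sample, for the worst distribution on a compact metric space $T$. We prove that $\log M\le C(\Gamma_m/L+\Theta_m^2/L^2)$, where $\Gamma_m$ and $\Theta_m$ are majorizing-measure functionals of $T$. The reverse inequality holds for every $T$ with $\Gamma_{2m}$ and $\Theta_{2m}$, and for ultrametric $T$ with $\Gamma_m$ and $\Theta_m$ themselves. All constants are absolute. We deduce that a distribution $P$ on $\mathbb R^D$ has a density ratio with respect to some such generator if $\int_0^1P(B(x,r))^{-1/m}dr<\infty$ almost everywhere. This condition is also necessary when the support of $P$ is bi-Lipschitz equivalent to an ultrametric space. The results concern the existence of generators, not their training.

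**Index Terms**—Generative adversarial networks, subsampling, latent dimension, majorizing measures, rectifiable measures

## I. Introduction

*Generative adversarial networks* (GANs) [1] produce a sample by applying a generator $G$ to a latent vector $z\sim N(0,I_m)$. Part of the output is usually unrealistic, and several methods remove that part after training. *Discriminator Rejection Sampling* [2] and the *Metropolis-Hastings GAN* [3] use the discriminator for this purpose. Ding, Wang and Welch [4] instead estimate the density ratio in a feature space, and pass it to rejection sampling (RS), Metropolis-Hastings (MH) or sampling-importance resampling (SIR).

All of these methods are built on the ratio $dP/dP_g$ between the data distribution $P$ and the fake distribution $P_g$, and the cost of RS is the supremum of this ratio. Yet the ratio need not exist. In the CIFAR-10 experiments of [4], the DCGAN generator maps $\mathbb R^{128}$ into $\mathbb R^{3072}$, so $P_g$ lives on a very thin set. A question therefore comes before ratio estimation: *which distributions can be produced exactly by subsampling a generator of given latent dimension and Lipschitz constant, and how many fake samples does this take?*

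Earlier analyses of Lipschitz generators [5]–[7] mainly treat finitely many separated modes at one scale. We consider arbitrary distributions on an arbitrary compact metric space, and latent dimensions $m\ge2$. The contributions are as follows.

- In Sections III-B and III-C, we construct for every distribution on the domain a generator from which it can be subsampled exactly, provided a majorizing-measure functional of the domain is finite. No density or smoothness is assumed.
- In Sections III-D and III-E, we prove the main result, Theorem 2. It determines the logarithm of the worst-case sampling budget up to absolute constants and a factor of two in the latent dimension. For ultrametric domains, that is, hierarchies of separated clusters, the factor of two is not needed. The lower bound persists, up to an additive constant, when a total variation error of $1/3$ is allowed.
- In Section III-F, we give an integral test for the existence of the density ratio. It is sufficient for every distribution on $\mathbb R^D$, and necessary when the support is bi-Lipschitz equivalent to an ultrametric space. We also characterize the compact ultrametric spaces that are Lipschitz images of bounded subsets of $\mathbb R^m$.
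- In Section IV, we evaluate the bounds in examples. For a compact Euclidean domain and large $m$, the budget is governed by the Gaussian width and the diameter.

## II. Related Works

### A. Generators and Subsampling Budgets

Throughout, $(T,d)$ is a compact metric space of diameter $\Delta>0$, $B(x,r)$ is a closed ball, and $m\ge2$. We write $\gamma_m=N(0,I_m)$. The centered ball of radius $R$ in $\mathbb R^m$ is $K_R$, its uniform distribution is $U_R$, and $\omega_m=|K_1|$. For $A\subset\mathbb R^m$ and $g>0$, let $A^g=\{z:\operatorname{dist}(z,A)<g\}$, and let $A^0=A$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\lambda$ be a prior on $\mathbb R^m$. A distribution $P$ on $T$ is **$(\lambda,L,M)$-generated** if there are a Borel set $E\subset\mathbb R^m$ and an $L$-Lipschitz map $G:E\to T$ such that
$$P(A)\le M\,\lambda(G^{-1}(A))\quad\text{for all Borel }A\subset T.\tag{1}$$
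If $T\subset\mathbb R^D$ has the Euclidean metric, Kirszbraun's theorem extends $G$ to an $L$-Lipschitz map $\mathbb R^m\to\mathbb R^D$. Then (1) says that $dP/dP_g$ exists and is at most $M$. The definition also allows other metrics, such as distances between features.

The number $M$ is the cost of subsampling. Under (1), RS returns an exact sample from $P$ after $M$ draws on average. Conversely, suppose that a subsampler draws independent fake samples $X_1,X_2,\dots$ up to a stopping time $\tau$ and returns one of them. We say that it has *budget* $N$ if $\mathbb E\tau\le N$. By Wald's identity, its output distribution $\hat P$ satisfies
$$\hat P(A)\le\mathbb E\sum_{i\le\tau}\mathbf 1_A(X_i)\le N P_g(A).\tag{2}$$
This covers RS, MH and SIR. We study the worst-case budget
$$M_m(T,L)=\sup_P\ \inf\{M:\ P\text{ is }(\gamma_m,L,M)\text{-generated}\}\in[1,\infty].$$
The best use of a limited budget for a *given* generator is studied in [9], [10]. Here the generator is optimized as well.

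### B. Limits of Lipschitz Generators

Tanielian et al. [5] and Salmona et al. [6] use Gaussian isoperimetry to show that a Lipschitz generator must place mass between separated modes. Issenhuth et al. [7] use the Gaussian multi-bubble theorem [8] to bound the precision for $k$ balanced modes from both sides when $k\le m+1$. Their bounds on the lost mass scale as $\sqrt{\log k}$ and $\sqrt{k\log k}$, and they leave the case $k>m+1$ open. Space-filling networks [11], [12] approximate distributions in Wasserstein distance from a one-dimensional prior, but such an approximation does not provide a density ratio.

### C. Lipschitz Images of Cubes

A measure is *$m$-rectifiable* if it is carried by countably many Lipschitz images of the unit ball of $\mathbb R^m$. No absolute continuity with respect to Hausdorff measure is required. For $m=1$, Badger and Schul [13] show that almost everywhere summability of $\operatorname{diam}Q/P(Q)$ over the small dyadic cubes $Q$ containing a point is sufficient. For $m\ge2$, they construct Lipschitz images by packing cubes [14], which covers compact spaces of Assouad dimension below $m$. Balka and Keleti [15] show that upper box dimension below $m$ suffices. Theorems 4 and 5 below include the critical dimension $m$, and are exact in the ultrametric case.

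### D. Majorizing Measures

Let $f:(0,1]\to[0,\infty)$ be continuous and nonincreasing, with $f(0):=f(0+)=\infty$. Define
$$I_f(\mu,x)=\int_0^\Delta f\big(\mu(B(x,r))\big)\,dr,\qquad J_f(T)=\inf_\mu\sup_{x\in T}I_f(\mu,x),$$
where $\mu$ ranges over probability measures on $T$. The choice $f(v)=\sqrt{\log(1/v)}$ gives the Fernique–Talagrand functional, which we denote by $\Gamma_\infty(T)$. For Euclidean $T$, it is within absolute constants of the Gaussian width $\mathbb E\sup_{x\in T}\langle\xi,x\rangle$, $\xi\sim N(0,I)$ [16]. Power functions $f$ occur in the theory of processes with bounded increments [17], [18].

We use the following published results.

*Ultrametric skeletons* (Mendel and Naor [19], with $\varepsilon=1/2$). There is an absolute constant $\kappa\ge1$ with the following property. For every finite metric space $(F,d)$ with a probability measure $\mu$, there are $S\subset F$, an ultrametric $\rho$ on $S$ with $\rho\le d\le\kappa\rho$, and a probability measure $\nu$ on $S$ such that $\nu(B(x,r))\le\mu(B(x,\kappa r))^{1/2}$ for all $x$ and $r$.

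*Isoperimetry.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For nonempty Borel $A\subset\mathbb R^m$, the Gaussian isoperimetric inequality [20] and the Brunn–Minkowski inequality [21] give
$$\gamma_m(A^s)\ge\Phi\big(\Phi^{-1}(\gamma_m(A))+s\big),\qquad(|A^s|/\omega_m)^{1/m}\ge(|A|/\omega_m)^{1/m}+s.\tag{3}$$

*The Knaster–Kuratowski–Mazurkiewicz (KKM) lemma.* Let $(C_x)_{x\in F}$ be closed subsets of the simplex of probability measures on a finite set $F$. If every $\mu$ lies in $C_x$ for some $x\in\operatorname{supp}\mu$, then the sets $C_x$ have a common point.

Our reduction of the lower bound to ultrametric spaces follows the proof of the majorizing measure theorem in [19]. The averaging in Lemma 3 is the ball-carving idea used for random partitions of Euclidean space [22].

## III. Method

### A. A Complexity Measure for Each Latent Dimension

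Define
$$\psi_m(v)=\min_{k\in\{2,\dots,m\}}\sqrt k\,v^{-1/k}.$$
Let $\Gamma_m(T)=J_{\psi_m}(T)$, let $\Theta_m(T)=J_f(T)$ with $f(v)=v^{-1/m}$, and put
$$\Lambda_m(T,L)=\frac{\Gamma_m(T)}L+\frac{\Theta_m(T)^2}{L^2}.$$
Note that $\Delta\le\Theta_m\le\Gamma_m\le\sqrt m\,\Theta_m$.

The function $\psi_m$ is Gaussian for large masses and $m$-dimensional for small ones. For $\ell\ge0$ and $a\ge1$,
$$\psi_m(e^{-\ell})\ge\sqrt{2+2\ell},\qquad\psi_m(e^{-\ell})\le e^a\sqrt{2+\ell}\ \ (\ell\le am),\qquad\psi_m(e^{-\ell})=\sqrt m\,e^{\ell/m}\ \ (\ell\ge m/2).\tag{4}$$
The first relation follows from $ke^{2\ell/k}\ge k+2\ell$. For the second, take $k=\min\{m,\max\{2,\lceil\ell\rceil\}\}$. The third holds because $ke^{2\ell/k}$ decreases for $k\le2\ell$. Treating $v\ge e^{-m}$ and $v<e^{-m}$ separately, we obtain
$$\psi_m(ve^{-b})\le e^2\big(\psi_m(v)+\sqrt b\big)\qquad(0\le b\le m).\tag{5}$$

A function $\psi$ as in Section II-D is **admissible** if $\sqrt v\,\psi(v)$ is nondecreasing. Both $\psi_m$ and $v^{-1/m}$ are admissible, since $m\ge2$.

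The next two lemmas reduce our problems to finite sets.

**Lemma 1.** *Suppose that every finitely supported probability measure $\mu$ on $T$ has a point $x\in\operatorname{supp}\mu$ with $I_f(\mu,x)\le H$. Then $J_f(T)\le H$.*

*Proof.* Take increasing finite sets $F_n$ with dense union. The sets $\{\mu:I_f(\mu,x)\le H\}$, $x\in F_n$, are closed in the simplex over $F_n$ by Fatou's lemma. The KKM lemma gives $\mu_n$ with $I_f(\mu_n,y)\le H$ for all $y\in F_n$. Pass to a weakly convergent subsequence with limit $\mu$.

Given $x\in T$ and $\varepsilon>0$, choose $y\in\bigcup F_n$ within $\varepsilon$ of $x$. Then $\mu(B(x,r+\varepsilon))\ge\limsup_n\mu_n(B(y,r))$. Fatou's lemma gives $\int_\varepsilon^\Delta f(\mu(B(x,r)))\,dr\le H$. Let $\varepsilon\to0$. ∎

**Lemma 2.** *If every finitely supported distribution on $T$ is $(\lambda,L,M)$-generated, then so is every distribution on $T$.*

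*Proof.* Let finitely supported $P_n$ converge weakly to $P$, and let $G_n$ be their generators. The measures
$$\pi_n=\sum_xP_n(x)\,\lambda(\,\cdot\mid G_n^{-1}(x))\otimes\delta_x$$
have first marginal at most $M\lambda$, so they are tight. A subsequential limit $\pi$ has first marginal at most $M\lambda$ and second marginal $P$.

Any two points $(z,x)$, $(z',x')$ of $\operatorname{supp}\pi$ are limits of points of $\operatorname{supp}\pi_n$, so $d(x,x')\le L|z-z'|$. Hence $\operatorname{supp}\pi$ is the graph of an $L$-Lipschitz map $G$, whose domain is closed because $T$ is compact. Finally, $P(A)=\pi(G^{-1}(A)\times T)\le M\lambda(G^{-1}(A))$. ∎

### B. Carving the Latent Space

We will divide the latent space recursively into separated regions. The number of levels is unbounded, so we cannot afford to lose a constant factor at each level. We therefore put no condition on the shape of a region and keep track only of its mass.

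A prior $\lambda$ has **profile** $\psi$, where $\psi$ is admissible, if the following holds. For all $s\in(0,1]$ and $g>0$, every Borel set $A$ with $\lambda(A)>0$ contains a Borel set $Q$ with
$$0<\lambda(Q)\le s,\qquad\lambda(A\cap Q^g)\le e^{g\psi(s)}\lambda(Q).\tag{6}$$

**Lemma 3.** *The prior $\gamma_m$ has profile $2\psi_m$. The prior $U_R$ has profile $(m/R)\,v^{-1/m}$.*

*Proof.* Fix $k\le m$ and $t>0$. For $y\in\mathbb R^k$, let $Z(y,t)$ be the set of $z\in\mathbb R^m$ whose first $k$ coordinates are within distance $t$ of $y$. By Fubini's theorem, $\int\lambda(A\cap Z(y,t))\,dy=\lambda(A)\,\omega_kt^k$. Comparing the radii $t$ and $t+g$, we find $y$ such that $Q=A\cap Z(y,t)$ has positive mass and
$$\lambda(A\cap Q^g)\le\lambda(A\cap Z(y,t+g))\le(1+g/t)^k\lambda(Q)\le e^{gk/t}\lambda(Q).$$
Since $\omega_k\le(2\pi e/k)^{k/2}$, we have $\gamma_m(Z(y,t))\le(et^2/k)^{k/2}$. For $\gamma_m$, take the $k$ attaining $\psi_m(s)$ and $t=\sqrt{k/e}\,s^{1/k}$. For $U_R$, take $k=m$ and $t=Rs^{1/m}$. ∎

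**Lemma 4.** *Let $\lambda$ have profile $\psi$. Let $v,g>0$ and $w\in(0,1]$, and put*
$$\delta=g\psi(w),\qquad v^*=e^{11\delta}v+(e^{11\delta}-1)w.$$
*Every Borel set $A$ with $\lambda(A)\ge v^*$ contains a Borel set $Q$ with $\lambda(Q)\ge v$ and $\lambda(A\cap Q^g)\le v^*$.*

*Proof.* We begin with a claim. Let $s\in(0,1]$, $\eta=e^{g\psi(s)}$ and $\lambda(A)\ge\eta a$. Then some Borel $Q\subset A$ satisfies
$$a\le\lambda(Q)\le a+s,\qquad\lambda(A\cap Q^g)\le\eta\lambda(Q).\tag{7}$$
Consider the Borel sets $Q\subset A$ with $\lambda(Q)\le a+s$ and $\lambda(A\cap Q^g)\le\eta\lambda(Q)$. This family contains $\emptyset$ and is closed under countable increasing unions. It therefore has a member $Q$ that is contained in no member of larger mass. (Enlarge repeatedly, at step $n$ to within $1/n$ of the supremum of the available masses, and take the union.) If $\lambda(Q)<a$, then $A\setminus Q^g$ has positive mass. Adding to $Q$ the subset of $A\setminus Q^g$ given by (6) produces a member of larger mass, a contradiction. This proves (7).

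If $\delta\ge1/4$, apply (7) with $a=v$ and $s=w$. This suffices because $e^\delta(v+w)\le v^*$.

Now let $\delta<1/4$. Let $n\ge1$ be the least integer with $4^{-n}\le\delta$, and put $s_i=4^{-i}w$ for $0\le i\le n$. Admissibility gives $g\psi(s_i)\le2^i\delta<2\sqrt\delta<1$. Hence $\eta_i:=e^{g\psi(s_i)}\le1+2^{i+1}\delta$.

We collect mass in stages $i=0,\dots,n$. Let $e_i$ be the mass still missing before stage $i$, so that $e_0=v$. At stage $i$, apply (7) to what remains of $A$ after removing the $g$-neighborhoods of the earlier pieces. Use $s=s_i$, with $a=(e_i-s_i)_+$ if $i<n$ and $a=e_n$ if $i=n$. Take the empty set if $a=0$.

Let $b_i$ be the mass collected at stage $i$. For $i<n$ we have $0\le e_{i+1}\le s_i$. Therefore $b_0\le v$, $b_i\le5s_i$ for $i\ge1$, and $v\le\sum b_i\le v+\delta w$. The total mass removed is at most
$$\sum_i\eta_ib_i\le v+\delta w+2\delta v+\sum_{i\ge1}2^{i+1}\delta\cdot5\cdot4^{-i}w=(1+2\delta)v+11\delta w\le v^*.$$
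The same estimate, stopped at stage $i$ and with $a$ in place of $b_i$, shows that mass at least $\eta_ia$ remains at that stage. So (7) always applies. The union of the pieces is the required set. ∎

### C. Construction of the Generator

We next organize the data into a tree. Put $C_1=2560$.

**Lemma 5.** *Let $\psi$ be admissible, let $\sup_xI_\psi(\mu,x)\le H<\infty$, and let $F\subset T$ be finite and nonempty. There is a rooted tree with leaf set $F$, with numbers $g_u>0$ and $w_u\in(0,1]$ at its non-root nodes, such that:*

1. *siblings have the same $g_u$, and leaves below two different siblings are at distance at most $g_u$;*
2. *$\sum g_u\psi(w_u)\le C_1H$ along every path from the root to a leaf;*
3. *$\sum_ug_uw_u\psi(w_u)\le C_1H$, where the sum is over all non-root nodes.*

*Proof.* Let $r_j=8^{-j}\Delta$. Comparing each term below with the integral over $[\sigma r_{j+1},\sigma r_j]$ gives
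$$\sum_{j\ge1}r_j\,\psi\big(\mu(B(x,\sigma r_j))\big)\le2H/\sigma\qquad(x\in T,\ 0<\sigma\le1).\tag{8}$$

For each $j$, scan $F$ in order of decreasing $\mu(B(\cdot,r_j))$. Keep a point if it is farther than $4r_j$ from all points kept before, and call the resulting set $F_j$. Every $y\in F$ then has a point $\pi_j(y)\in F_j$ within distance $4r_j$ such that $\mu(B(\pi_j(y),r_j))\ge\mu(B(y,r_j))$. The set $F_0$ is a single point, and $F_n=F$ for some $n\ge1$.

The nodes are the pairs $(j,y)$ with $0\le j\le n$ and $y\in F_j$. The parent of $(j,y)$ is $(j-1,\pi_{j-1}(y))$. Delete the nodes that have no descendant at level $n$. For $u=(j,y)$, put $g_u=80r_j$ and $w_u=\mu(B(y,r_j))$. The latter is positive because $H<\infty$.

If $x_j$ is the ancestor of a leaf $x$ at level $j$, then $d(x,x_j)\le\sum_{i\ge j}4r_i\le5r_j$. This gives property 1. For $j<n$ it also gives $B(x,r_{j+1})\subset B(x_{j+1},r_j)$. Hence $w_{(j,x_j)}\ge\mu(B(x,r_{j+1}))$, which is clear for $j=n$ as well. Property 2 follows from (8) with $\sigma=1/8$.

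For property 3, fix $u=(j,y)$ and write $w=w_u$. Let $b_i=\mu(B(y,(2-2^{-i})r_j))$, so that $b_0=w$. We claim that
$$b_i\psi(b_{i+1})\ge4^{i-1}w\psi(w)\quad\text{for some }i\ge0.$$
Put $t_i=b_i/w$. Admissibility gives $\psi(b_{i+1})\ge\psi(w)/\sqrt{t_{i+1}}$. If the claim failed, we would have $t_{i+1}>16^{1-i}t_i^2$ for all $i$. Then $t_i\ge16^i$ by induction, contradicting $t_i\le1/w$.

Every $x\in B(y,(2-2^{-i})r_j)$ satisfies $\mu(B(x,2^{-i-1}r_j))\le b_{i+1}$. The claim therefore implies
$$w\psi(w)\le\sum_{i\ge0}4^{1-i}\int_{B(y,2r_j)}\psi\big(\mu(B(x,2^{-i-1}r_j))\big)\,d\mu(x).$$
The balls $B(y,2r_j)$, $y\in F_j$, are disjoint. Multiplying by $80r_j$, summing over the nodes and using (8), we obtain the bound $80\sum_i4^{1-i}2^{i+2}H=C_1H$. ∎

Algorithm 1 combines Lemmas 4 and 5.

> **Algorithm 1: A generator for a finitely supported $P$**
>
> **Data:** a prior $\lambda$ with profile $\psi$, numbers $L$ and $M$, and the tree of Lemma 5 for $F=\operatorname{supp}P$ and the function $\psi(\cdot/M)$.
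>
> 1. Put $\delta_u=(g_u/L)\,\psi(w_u/M)$ at each non-root node, and $v_x=P(x)/M$ at each leaf.
> 2. Going up the tree, put $v_u^*=e^{11\delta_u}v_u+(e^{11\delta_u}-1)w_u/M$. At an internal node, let $v_u$ be the sum of $v^*_{u'}$ over its children $u'$.
> 3. Put $A_{\rm root}=\mathbb R^m$. Going down, treat the children $u'$ of each node $u$ in turn. Apply Lemma 4 with $(v,g,w)=(v_{u'},g_{u'}/L,w_{u'}/M)$ to what remains of $A_u$. Call the resulting set $A_{u'}$, and remove its $(g_{u'}/L)$-neighborhood.
>
> **Result:** the map $G$ that equals $x$ on $A_x$ for each leaf $x$.

**Theorem 1.** *Let $\lambda$ have profile $\psi$, let $M\ge1$, and put $C_0=22C_1$. If*
$$\log M>C_0\,J_{\psi(\cdot/M)}(T)/L,$$
*then every distribution on $T$ is $(\lambda,L,M)$-generated.*

*Proof.* By Lemma 2, we may assume that $P$ has finite support. The function $\psi(\cdot/M)$ is admissible, and Lemma 5 applies to it with $H=L\log M/C_0$. Put $\sigma=11C_1H/L=\frac12\log M$. Then $11\sum\delta_u\le\sigma$ along every path, and $11\sum_u\delta_uw_u\le\sigma$.

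The recursion in step 2 is affine. Expanding it and using $e^t-1\le te^t$ gives
$$Mv_{\rm root}\le e^\sigma\Big(1+11\sum_u\delta_uw_u\Big)\le e^{2\sigma}=M.$$
Thus $v_{\rm root}\le1$. If $\lambda(A_u)\ge v_u$, each child $u'$ removes mass at most $v^*_{u'}$, so enough remains for every later child. Step 3 therefore succeeds, and $\lambda(A_x)\ge P(x)/M$ at each leaf.

The sets of two siblings are at distance at least $g_u/L$. By property 1 of Lemma 5, $G$ is $L$-Lipschitz. ∎

Taking $\lambda=U_R$ and $M=e^m$, and using $e<3$, we obtain a special case:
$$R\ge3C_0\Theta_m(T)/L\quad\Longrightarrow\quad\text{every distribution on }T\text{ is }(U_R,L,e^m)\text{-generated}.\tag{9}$$

### D. Necessary Conditions on Ultrametric Domains

We now show that the gaps required at different scales must be paid for separately. Let $h(v)=\varphi(\Phi^{-1}(v))/v$, with $h(1)=0$. This function decreases because $\Phi$ is log-concave. With $y=(-\Phi^{-1}(v))_+$, we have $h(v)\ge y$ by Mills' inequality, and $v\ge\varphi(y+1)$. Hence
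$$h(v)\ge\big(\sqrt{\log(1/v)}-2\big)_+.\tag{10}$$

**Lemma 6.** *Let $(S,\rho)$ be a finite ultrametric space with a probability measure $p$ of full support. Let $A_x\subset\mathbb R^m$, $x\in S$, be nonempty Borel sets with $\operatorname{dist}(A_x,A_y)\ge\rho(x,y)$. Write $p_x(t)=p(B_\rho(x,2t))$.*

*(a) If $\gamma_m(A_x)\ge p(x)/M$ for all $x$, then $\int_0^\infty h(p_x(t))\,dt\le\log M$ for some $x$.*

*(b) If all $A_x$ lie in $K_R$, then for some $x$,*
$$\Big(\frac{|A_x|}{\omega_mp(x)}\Big)^{1/m}+\int_0^\infty\big(p_x(t)^{-1/m}-1\big)\,dt\le R.$$

*Proof.* Let $\lambda$ be $\gamma_m$ in (a) and Lebesgue measure in (b). Let $0=t_0<\dots<t_n$ be the values of $\rho/2$. The balls of radius $2t_i$ partition $S$, and we call them the clusters of level $i$. For a cluster $u$, put $A_u=\bigcup_{x\in u}A_x$.

Distinct clusters of level $i<n$ are at distance at least $2t_{i+1}$, so their sets $A_u^{t_{i+1}}$ are disjoint. Starting from $u_n=S$, we can therefore choose clusters $u_n\supset\dots\supset u_0=\{x\}$, one at each level, such that
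$$q_i(t_{i+1})\le q_{i+1}(t_{i+1}),\qquad\text{where }q_i(t)=\lambda(A_{u_i}^t)/p(u_i).$$
Each $q_i$ is nondecreasing, and $p_x(t)=p(u_i)$ for $t_i\le t<t_{i+1}$.

(a) We have $q_i(t_{i+1})\le q_n(t_n)\le1$. Let $a(s)=\Phi(\Phi^{-1}(\gamma_m(A_{u_i}^{t_i}))+s)$ for $0\le s\le t_{i+1}-t_i$. By (3), $a(s)\le\gamma_m(A_{u_i}^{t_i+s})\le p(u_i)$. Hence $(\log a)'=h(a)\ge h(p(u_i))$, and
$$\log q_{i+1}(t_{i+1})\ge\log q_i(t_i)+(t_{i+1}-t_i)\,h(p(u_i)).$$
Sum over $i$, and use $q_0(0)\ge1/M$ and $q_n(t_n)\le1$.

(b) By (3),
$$\big(q_{i+1}(t_{i+1})/\omega_m\big)^{1/m}\ge\big(q_i(t_i)/\omega_m\big)^{1/m}+(t_{i+1}-t_i)\,p(u_i)^{-1/m}.$$
Sum over $i$, and use $(q_n(t_n)/\omega_m)^{1/m}\le R+t_n$. ∎

Put $C_2=e^{14}$ and define
$$f_1(v)=\big(\sqrt{\log(1/v)}-3\big)_+,\qquad f_2(v)=\big(v^{-1/m}-C_2\big)_+.$$

**Lemma 7.** *Let $\nu$ and $\nu'\le\frac32\nu$ be probability measures on a finite ultrametric space. Suppose that $\nu'$ is $(\gamma_m,1,M)$-generated, and put $b=\log M$. Then there are points $x_1,x_2$ with*
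$$\int_0^\infty f_1\big(\nu(B(x_1,r))\big)dr\le2b,\qquad\int_0^\infty f_2\big(\nu(B(x_2,r))\big)dr\le16C_2\min\{b/\sqrt m,\sqrt b\}.$$

*Proof.* For $x\in\operatorname{supp}\nu'$, choose $A_x\subset G^{-1}(x)$ with $\gamma_m(A_x)=\nu'(x)/M$. The first inequality follows from Lemma 6(a) with $p=\nu'$, together with (10).

For the second, it suffices to find a probability measure $p\le C_2^m\nu$ and a point $x$ such that
$$\int_0^\infty\big(p_x(t)^{-1/m}-1\big)\,dt\le8\min\{b/\sqrt m,\sqrt b\},\tag{11}$$
because the integrand is then at least $f_2(\nu(B(x,2t)))/C_2$. We use the standard bounds $\Pr(\chi_n^2>s)\le2^{n/2}e^{-s/4}$ and $\Pr(\chi_n^2\le s)\le(es/n)^{n/2}$.

*Case $b\ge m$.* Let $R=4\sqrt b$, so that $\gamma_m(\mathbb R^m\setminus K_R)\le1/(2M)$. The points $x$ for which $A_x$ meets $K_R$ then have $\nu'$-mass at least $1/2$. Let $p$ be $\nu'$ conditioned on these points, so that $p\le3\nu$. Lemma 6(b), applied to the sets $A_x\cap K_R$, gives (11).

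*Case $b<m$.* The identity $e^{-|z|^2/2}=\int_{|z|}^\infty Re^{-R^2/2}dR$ shows that $\gamma_m$ is the mixture of the measures $U_R$ with $R^2\sim\chi^2_{m+2}$. The event $R^2\notin[e^{-7}m,16m]$ has probability $\varepsilon\le2e^{-3m}\le1/(M+1)$. The set $A=\bigcup A_x$ has Gaussian mass $1/M$. Hence some $R$ with $R^2\in[e^{-7}m,16m]$ satisfies
$$U_R(A)\ge\frac{1/M-\varepsilon}{1-\varepsilon}\ge M^{-2}.$$
The ball $K_R$ contains a cube of side $2R/\sqrt m$, so comparing densities gives $U_R\le e^{12m}\gamma_m$. Put $p(x)=U_R(A_x)/U_R(A)$. Then $p\le Me^{12m}\nu'\le C_2^m\nu$.

Apply Lemma 6(b) on $\operatorname{supp}p$ to the sets $A_x\cap K_R$. Its first term equals $R\,U_R(A)^{1/m}\ge Re^{-2b/m}$. The integral in (11) is therefore at most $R(1-e^{-2b/m})\le8b/\sqrt m$. ∎

### E. The Optimal Subsampling Budget

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for every compact metric space $T$, every $m\ge2$ and every $L>0$. Put $\theta=1$ if $T$ is ultrametric, and $\theta=2$ otherwise. Then*
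$$c\,\Lambda_{\theta m}(T,L)\ \le\ \log M_m(T,L)\ \le\ C\,\Lambda_m(T,L).\tag{12}$$
*Moreover, suppose that every finitely supported distribution on $T$ can be sampled within total variation distance $1/3$, using some $L$-Lipschitz generator with prior $\gamma_m$ and some subsampler with budget $N$. Then*
$$\log(3N/2)\ge c\,\Lambda_{\theta m}(T,L).\tag{13}$$

*Proof.* **Upper bound.** Assume $\Lambda_m<\infty$. Put $b=C_3(\Gamma_m/L+\Delta^2/L^2)$, where $C_3$ is a large absolute constant. Note that $b\le C_3\Lambda_m$.

If $b\le m$, take $M=e^b$ and $\psi=2\psi_m$. By (5),
$$\frac{C_0J_{\psi(\cdot/M)}(T)}L\le2e^2C_0\,\frac{\Gamma_m+\Delta\sqrt b}L\le2e^2C_0\big(C_3^{-1}+C_3^{-1/2}\big)b<b.$$
Lemma 3 and Theorem 1 give $\log M_m\le b$.

If $b>m$, apply (9) with $R=\sqrt m+3C_0\Theta_m/L$. Since $K_R\supset[-1,1]^m$, we have $U_R\le e^{m+R^2/2}\gamma_m$. Therefore
$$\log M_m\le2m+R^2/2\le3b+9C_0^2\Theta_m^2/L^2\le C\Lambda_m.$$

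**Lower bounds.** Consider the following property of a number $M=e^b$:

(H) For every finitely supported $P$ on $T$, some probability measure $P'\le\frac32P$ is $(\gamma_m,L,M)$-generated.

Property (H) holds for every $M>M_m(T,L)$. Under the hypothesis of (13), it holds for $M=3N/2$: take $P'$ proportional to $\min\{P,\hat P\}$ and use (2). It thus suffices to show that (H) implies $\Lambda_{\theta m}\le Cb$.

*Step 1: the diameter.* Let $P$ be uniform on two points at distance $\Delta$. Both weights of $P'$ lie in $[1/3,2/3]$. Since $h(2/3)>1/2$, Lemma 6(a) gives $\Delta/L\le4b$.

The two preimages have mass at least $1/(3M)$ and are at distance at least $\Delta/L$. So (3) gives $1/(3M)\le\Phi(-\Delta/(2L))\le\frac12e^{-\Delta^2/(8L^2)}$. Combining the two estimates,
$$\Delta\le4L\min\{b,\sqrt b\}.\tag{14}$$

*Step 2: reduction to ultrametric spaces.* Let $\mu$ be a finitely supported probability measure on $T$. There are $S\subset\operatorname{supp}\mu$, an ultrametric $\rho\le d$ on $S$, and a probability measure $\nu$ on $S$ such that
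$$\nu(B_\rho(x,r))\le\mu(B(x,\kappa^2r))^{1/\theta}\qquad(x\in S,\ r>0).$$
For $\theta=1$, take $\nu=\mu$ and $\rho=d$. For $\theta=2$, use the skeleton theorem.

An $L$-Lipschitz map into $(S,d)$ is $1$-Lipschitz into $(S,\rho/L)$. By (H), Lemma 7 applies to $\nu$ on the latter space. Write $\tilde f_i(v)=f_i(v^{1/\theta})$. After a change of variables, we obtain $x_1,x_2\in\operatorname{supp}\mu$ with
$$I_{\tilde f_1}(\mu,x_1)\le CLb,\qquad I_{\tilde f_2}(\mu,x_2)\le CL\min\{b/\sqrt m,\sqrt b\}.$$
Since $\mu$ was arbitrary, Lemma 1 gives probability measures $\mu_1,\mu_2$ on $T$ such that
$$\sup_xI_{\tilde f_1}(\mu_1,x)\le CLb,\qquad\sup_xI_{\tilde f_2}(\mu_2,x)\le CL\min\{b/\sqrt m,\sqrt b\}.\tag{15}$$

*Step 3: conclusion.* Since $v^{-1/(\theta m)}\le C_2+\tilde f_2(v)$, (14) and (15) give $\Theta_{\theta m}\le CL\sqrt b$.

If $v^{-1/m}\ge2C_2$, then $\psi_m(v)\le2\sqrt m\,f_2(v)$. Otherwise (4) gives $\psi_m(v)\le C(1+f_1(v))$. Also $\psi_{\theta m}(v)\le\sqrt2\,\psi_m(v^{1/\theta})$ by definition. Hence
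$$\psi_{\theta m}(v)\le C\big(1+\tilde f_1(v)+\sqrt m\,\tilde f_2(v)\big).$$
Let $\bar\mu=(\mu_1+\mu_2)/2$, and let $B$ be a ball. Apply this inequality with $v=\max_i\mu_i(B)$. Since $\bar\mu(B)\ge v/2$, admissibility gives
$$\psi_{\theta m}(\bar\mu(B))\le C\big(1+\tilde f_1(\mu_1(B))+\sqrt m\,\tilde f_2(\mu_2(B))\big).$$
Integrating over the radius and using (14) and (15) gives $\Gamma_{\theta m}\le CLb$. Thus $\Lambda_{\theta m}\le Cb$. ∎

**Remark 1.** Theorem 2 gives the exchange rate between subsampling and the Lipschitz constant. With budget $M>1$, every distribution on $T$ can be sampled exactly once
$$L\ge C\Big(\frac{\Gamma_m(T)}{\log M}+\frac{\Theta_m(T)}{\sqrt{\log M}}\Big).$$
The same expression with $\theta m$ and a smaller constant is necessary. By (13), in the worst case and for budgets of at least $2$, an approximate sampler such as MH or SIR obeys the same necessary condition, even with a perfect ratio estimate.

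### F. Application to the Existence of the Density Ratio

For a uniform prior on a convex body, covering the support is the only obstruction to exact subsampling. The proof is a short application of McCann's displacement interpolation [23].

**Theorem 3.** *Let $\lambda$ be uniform on a convex body $K\subset\mathbb R^m$. Suppose that $T$ is the image of a subset of $K$ under an $L_0$-Lipschitz map. Then for $L>L_0$, every distribution on $T$ is $(\lambda,L,(1-L_0/L)^{-m})$-generated.*

*Proof.* By Lemma 2, let $P=\sum_ip_i\delta_{x_i}$ have finite support. Choose a preimage $y_i\in K$ of each $x_i$. By Brenier's theorem [24], the gradient of a convex function maps $\lambda$ to $\sum p_i\delta_{y_i}$. So there are Borel sets $V_i\subset K$ with $\lambda(V_i)=p_i$ and $\langle z-z',y_i-y_j\rangle\ge0$ for $z\in V_i$, $z'\in V_j$.

Put $t=L_0/L$ and $A_i=(1-t)V_i+ty_i\subset K$. Then $\lambda(A_i)=(1-t)^mp_i$ and $\operatorname{dist}(A_i,A_j)\ge t|y_i-y_j|\ge d(x_i,x_j)/L$. Map $A_i$ to $x_i$. ∎

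**Remark 2.** One cannot take $\theta=1$ in (12) for all $T$. For $T=[0,1]^m$, the uniform distribution is at most a constant multiple of $\gamma_m$, so Theorem 3 gives $M_m(T,2)<\infty$. On the other hand, for any $\mu$ the average of $\mu(B(x,r))$ over $x\in T$ is at most $\omega_mr^m$. Jensen's inequality then gives $\Theta_m(T)=\infty$.

Let $\operatorname{rad}_m(T)$ be the infimum of all $R$ such that $T$ is a $1$-Lipschitz image of a subset of $K_R$. Let $\mathcal N(r)$ be the least number of sets of diameter at most $r$ that cover $T$.

**Theorem 4.** *For every compact metric space $T$ and $m\ge2$,*
$$\operatorname{rad}_m(T)\le3C_0\,\Theta_m(T)\le3C_0\int_0^\Delta\mathcal N(r)^{1/m}dr.$$
*If $T$ is ultrametric, then also $\Theta_m(T)\le4\operatorname{rad}_m(T)$. In particular, a compact ultrametric space is a Lipschitz image of a bounded subset of $\mathbb R^m$ if and only if $\Theta_m(T)<\infty$.*

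*Proof.* Apply (9) with $L=1$ to a distribution $P$ of full support. We may take the domain $E$ to be closed. The compact set $G(E\cap K_R)$ has full $P$-mass, so it equals $T$. This proves the first inequality.

Let $\mu$ have finite support, and partition $T$ into $\mathcal N(r)$ cells $V$ of diameter at most $r$. Then
$$\sum_x\mu(x)\,\mu(B(x,r))^{-1/m}\le\sum_V\mu(V)^{1-1/m}\le\mathcal N(r)^{1/m}.$$
Integrating over $r$ and applying Lemma 1 gives the second inequality.

Finally, let $T$ be ultrametric and a $1$-Lipschitz image of a subset of $K_R$. For finitely supported $\mu$, apply Lemma 6(b) with $p=\mu$, where $A_x$ consists of one preimage of $x$. Some $x\in\operatorname{supp}\mu$ then satisfies $\int_0^\Delta\mu(B(x,r))^{-1/m}dr\le\Delta+2R\le4R$. Lemma 1 completes the proof. ∎

**Theorem 5.** *Let $P$ be a Borel probability measure on $\mathbb R^D$, let $m\ge2$, and let $L>0$. Consider the following statements.*

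*(a) $\int_0^1P(B(x,r))^{-1/m}dr<\infty$ for $P$-almost every $x$.*

*(b) $P$ is $m$-rectifiable.*

*(c) The ratio $dP/dP_g$ exists for some $L$-Lipschitz $G:\mathbb R^m\to\mathbb R^D$ with prior $\gamma_m$.*

*Then (a) $\Rightarrow$ (b) $\Leftrightarrow$ (c). If $\operatorname{supp}P$ is bi-Lipschitz equivalent to an ultrametric space, all three are equivalent.*

*Proof.* Compact sets consisting of one point are trivial in each step below.

(a) $\Rightarrow$ (b). By inner regularity, $P$ is carried by countably many compact sets $T_n$ on each of which the integral is bounded. Let $\mu$ be the image of $P$ under a Borel nearest-point map onto $T_n$. Then $\mu(B(x,2r))\ge P(B(x,r))$ for $x\in T_n$, so $\Theta_m(T_n)<\infty$. Apply Theorem 4 and Kirszbraun's theorem.

(b) $\Rightarrow$ (c). Let $P$ be carried by Lipschitz images $T_n$ of $K_1$. By Theorem 3 and rescaling, there are compact sets $E_n\subset\mathbb R^m$ and $L$-Lipschitz maps $G_n:E_n\to T_n$ such that $P|_{T_n}$ is absolutely continuous with respect to the image of Lebesgue measure under $G_n$. Translate the sets successively so that $\operatorname{dist}(E_n,E_k)>\operatorname{diam}(T_n\cup T_k)/L$ for $k<n$. The combined map is $L$-Lipschitz and extends to $\mathbb R^m$. Since $\gamma_m$ has a positive density, (c) follows.

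(c) $\Rightarrow$ (b). The measure $P$ is carried by $\bigcup_nG(K_n)$.

(b) $\Rightarrow$ (a) under the additional assumption. Let $S$ be the intersection of $\operatorname{supp}P$ with one of the Lipschitz images. Apply Theorem 4 to the equivalent ultrametric on $S$. It gives a probability measure $\mu$ with $\int_0^1\mu(B(x,r))^{-1/m}dr<\infty$ for all $x\in S$, and this finiteness is unaffected by the bi-Lipschitz change of metric. By the Besicovitch differentiation theorem [21], $\mu(B(x,r))/P(B(x,r))$ has a finite limit as $r\to0$ for $P$-almost every $x$. Hence (a) holds almost everywhere on $S$. ∎

## IV. Examples

We evaluate the bounds analytically in three settings. In the first two, $\asymp$ denotes equality up to absolute constants.

### A. Equidistant Modes

Let $T$ consist of $k\ge2$ points at mutual distance $\Delta$, and put $s=\Delta/L$. This space is ultrametric, with $\Gamma_m=\Delta\psi_m(1/k)$ and $\Theta_m=\Delta k^{1/m}$. By Theorem 2 and (4),
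$$\log M_m(T,L)\asymp\begin{cases}s\sqrt{\log k}+s^2,&m\ge\log k,\\[2pt] s\sqrt m\,k^{1/m}+s^2k^{2/m},&m\le\log k.\end{cases}$$
A latent dimension of order $\log k$ therefore already attains the optimal order of $\log M_m$. The formula includes the range $k>m+1$ that is not covered by [7].

### B. Large Latent Dimension

Suppose that $T$ has finite upper box dimension, as every compact subset of $\mathbb R^D$ does. Then for all sufficiently large $m$, depending only on $T$, and for all $L>0$,
$$\log M_m(T,L)\asymp\frac{\Gamma_\infty(T)}L+\frac{\Delta^2}{L^2}.\tag{16}$$
For Euclidean $T$, the functional $\Gamma_\infty(T)$ may be replaced by the Gaussian width.

The lower bound follows from Theorem 2, since $\Gamma_{\theta m}\ge\Gamma_\infty$ by (4) and $\Theta_{\theta m}\ge\Delta$.

For the upper bound, mix the uniform measures on minimal $2^{-j}\Delta$-nets with weights $2^{-j}$, $j\ge1$. Let $\mu$ be the average of this mixture and a nearly optimal measure for $\Gamma_\infty$. Then $\mu(B(x,r))\ge(r/(2\Delta))^a$ for some $a=a(T)$ and all $r\le\Delta$. Hence $\Theta_m\le2\Delta$ for large $m$.

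Put $r_m=2\Delta e^{-m/a}$. By (4), the radii $r\ge r_m$ contribute at most $C(\Gamma_\infty+\Delta)$ to $I_{\psi_m}(\mu,x)$. The smaller radii contribute at most $\sqrt m\int_0^{r_m}(2\Delta/r)^{a/m}dr$, which tends to $0$. Finally, $\Delta\le C\Gamma_\infty$, because one of two disjoint open balls of radius $\Delta/2$ has mass at most $1/2$. This proves (16).

### C. Cantor Sets of Critical Dimension

Fix $a\ge0$ and start from $[0,1]^{2m}$. At step $j$, replace each cube by $n_j$ of its $4^m$ corner subcubes of relative side $1/4$. Choose $n_j$ so that $n_1\cdots n_j$ is comparable to $4^{mj}j^{-a}$, with constants depending on $a$ and $m$.

The limit set $T_a$ is bi-Lipschitz equivalent to an ultrametric space, and its Hausdorff and box dimensions equal $m$ for every $a$. Let $P_a$ be its natural distribution. For $x\in T_a$ and small $r$, both $P_a(B(x,r))$ and $1/\mathcal N(r)$ are comparable to $r^m\log^a(1/r)$.

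If $a>m$, Theorem 4 gives $\Theta_m(T_a)<\infty$. By Theorem 2, every distribution on $T_a$ can then be subsampled exactly from $m$ latent dimensions, with acceptance rate tending to $1$ as $L\to\infty$. If $a\le m$, Theorem 5 shows that $P_a$ has no density ratio with respect to any Lipschitz generator with prior $\gamma_m$. The dimension of the data alone therefore does not decide whether exact subsampling is possible.

## V. Conclusion

For Lipschitz generators with a Gaussian prior of dimension $m\ge2$, the worst-case cost of exact subsampling on a compact domain is described by two majorizing-measure functionals. The description of the logarithmic cost is sharp up to absolute constants on ultrametric domains, and up to a further factor of two in the latent dimension on all others. It also yields an integral test for the existence of the density ratio on which subsampling methods rely.

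The constants are not optimized, and the results do not address training the generator or estimating the ratio. A description at the same latent dimension for all domains remains open. By Remark 2, it would require more than $\Gamma_m$ and $\Theta_m$.

## References

[1] I. Goodfellow et al., "Generative adversarial nets," *NeurIPS*, 2014.

[2] S. Azadi, C. Olsson, T. Darrell, I. Goodfellow, and A. Odena, "Discriminator rejection sampling," *ICLR*, 2019.

[3] R. Turner, J. Hung, E. Frank, Y. Saatchi, and J. Yosinski, "Metropolis-Hastings generative adversarial networks," *ICML*, 2019.

[4] X. Ding, Z. J. Wang, and W. J. Welch, "Subsampling generative adversarial networks: Density ratio estimation in feature space with Softplus loss," arXiv:1909.10670.

[5] U. Tanielian, T. Issenhuth, E. Dohmatob, and J. Mary, "Learning disconnected manifolds: A no GAN's land," arXiv:2006.04596.

[6] A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux, "Can push-forward generative models fit multimodal distributions?" arXiv:2206.14476.

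[7] T. Issenhuth, U. Tanielian, J. Mary, and D. Picard, "Unveiling the latent space geometry of push-forward generative models," arXiv:2207.10541.

[8] E. Milman and J. Neeman, "The Gaussian multi-bubble conjecture," arXiv:1805.10961.

[9] A. Verine, M. S. Pydi, B. Negrevergne, and Y. Chevaleyre, "Optimal budgeted rejection sampling for generative models," arXiv:2311.00460.

[10] A. Block and Y. Polyanskiy, "The sample complexity of approximate rejection sampling with applications to smoothed online learning," *COLT*, 2023.

[11] D. Perekrestenko, S. Müller, and H. Bölcskei, "Constructive universal high-dimensional distribution generation through deep ReLU networks," arXiv:2006.16664.

[12] E. Riegler, A. Bühler, Y. Pan, and H. Bölcskei, "Generating rectifiable measures through neural networks," arXiv:2412.05109.

[13] M. Badger and R. Schul, "Two sufficient conditions for rectifiable measures," *Proc. Amer. Math. Soc.*, 2016.

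[14] M. Badger and R. Schul, "Square packings and rectifiable doubling measures," *Discrete Analysis*, 2025.

[15] R. Balka and T. Keleti, "Lipschitz images and dimensions," *Adv. Math.*, 2024.

[16] M. Talagrand, "Regularity of Gaussian processes," *Acta Math.*, 1987.

[17] M. Talagrand, "Sample boundedness of stochastic processes under increment conditions," *Ann. Probab.*, 1990.

[18] W. Bednorz, "A theorem on majorizing measures," *Ann. Probab.*, 2006.

[19] M. Mendel and A. Naor, "Ultrametric skeletons," *Proc. Natl. Acad. Sci. USA*, 2013.

[20] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, 1975.

[21] H. Federer, *Geometric Measure Theory*. Springer, 1969.

[22] M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin, "Approximating a finite metric by a small number of tree metrics," *FOCS*, 1998.

[23] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, 1997.

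[24] Y. Brenier, "Polar factorization and monotone rearrangement of vector-valued functions," *Comm. Pure Appl. Math.*, 1991.
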